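# Minimax rates for inexact proximal gradient methods with errors that cancel over epochs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study convex composite finite-sum optimization with $T$ epochs of $n$ gradient calls. An adaptive adversary perturbs every call by at most $\delta$, but the errors must cancel, or nearly cancel, within each epoch. Proximal operators are exact, the dimension is unrestricted, and a solution lies within distance $R$ of the initial point. For $G$-Lipschitz components, $0<\delta\le G$, $T\ge2$ and exact cancellation, we prove that the minimax error of randomized algorithms that choose their own samples is of order $\delta R/\sqrt{T\log(1+n\delta^2/G^2)}$. When all components are equal, this rate is unchanged, while the deterministic minimax error is of order $GR/\sqrt{nT}+\delta R/\sqrt T$. Randomization therefore improves the rate for a single convex function by an unbounded factor. For smooth components under random reshuffling, with a budget on the epoch sums of the errors and $T\gtrsim\log^2 n$, we determine the minimax error up to powers of $\log n$.

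**Keywords** inexact gradient, error cancellation, random reshuffling, proximal operator, oracle complexity

## 1 Introduction

Many estimation problems, including compressed sensing with several sensors, take the form

$$\min_{x\in\mathbb R^d}\Big\{F(x)\triangleq f(x)+\phi(x)\Big\},\qquad f=\frac1n\sum_{i=1}^nf_i, \tag{1}$$

where the losses $f_i$ and the regularizer $\phi$ are convex. Incremental methods solve (1) in epochs of $n$ gradient evaluations. These evaluations may be corrupted by rounding, disturbances or attacks.

The classical theory of inexact gradients charges each error by its size [2–4], and so do recent results for adversarial subgradients [5]. If errors of norm $\delta$ are otherwise unrestricted, no algorithm can guarantee an accuracy better than $\delta R$. Cancellation between errors can remove this floor. It has been used to analyze particular algorithms with example selection [6], correlated noise [7] and error feedback [8].

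Random reshuffling (RR) visits every component once per epoch in a fresh random order. With exact gradients, it has been analyzed in plain, proximal and variance-reduced forms [9–12]. Jiang et al. [1] proposed an inexact proximal version, IPG-RR, and Mordukhovich and Pérez-Aros [13] treated nonconvex problems under summability conditions on the tolerances.

The hypothesis of [1, Theorem 2] is unusual. It restricts only the *sum of the error vectors over each epoch*, as would a check that inspects only aggregates. The stated conclusion is convergence to a neighborhood of the solution. This raises a basic question: how much is an epoch worth when only its total is reliable? Spending all $n$ calls at one point yields one accurate gradient. If the errors were independent noise, the epoch would be worth $n$ noisy gradients. For exact cancellation and Lipschitz functions with $\delta=G$, we show that an epoch is worth $\Theta(1)$ gradients to a deterministic algorithm and $\Theta(\log n)$ gradients to a randomized one. Table 1 compares the settings.

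**Table 1** Related results on inexact proximal gradient methods.

| Work | Sampling | Controlled quantity | Conclusion |
|---|---|---|---|
| [2] | Full gradient | Norms of errors | Convex upper bounds |
| [13] | Any permutations | Norms of errors | Nonconvex convergence and rates |
| [1] | RR | Epoch sums | Neighborhood of a solution |
| Theorem 1 | Free | Norms and zero epoch sums | Minimax up to constants |
| Theorem 2 | RR | Norms and epoch sums | Minimax up to powers of $\log n$ |

The contributions are as follows. All of them assume exact proximal operators and unrestricted dimension.

(1) For Lipschitz components, $\delta\le G$ and exact cancellation, we find the randomized minimax error up to universal constants. The algorithm attaches random signs to phases of geometrically decreasing length. In the negative phases it queries a point whose gradient it already knows.

(2) For identical components in the same setting, we find the deterministic minimax error. It is larger by a factor of up to order $\sqrt{\log n}$. With exact gradients, by contrast, randomization does not improve the high-dimensional rate for a single function [14, 15].

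(3) For smooth components under RR and $T\gtrsim\log^2n$, we give upper and lower bounds that match up to powers of $\log n$. They show when the unreliable individual gradients are useful and when one should use only epoch averages.

Section 2 states the model, algorithms and theorems. Sections 3 and 4 analyze the algorithms, Section 5 proves the lower bounds, and Section 6 concludes.

**Notations and preliminaries.** Norms are Euclidean. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, and $\ell\triangleq\lceil\log_2n\rceil+1$. For a nonsmooth $f_i$, the symbol $\nabla f_i$ denotes a fixed selection of subgradients, and $\nabla f=\frac1n\sum_i\nabla f_i$. We write
$$\operatorname{prox}_{\gamma,\psi}(y)=\operatorname*{argmin}_x\Big\{\psi(x)+\frac1{2\gamma}\|x-y\|^2\Big\}.$$
Both $\operatorname{prox}_{\gamma,\psi}$ and $I-\operatorname{prox}_{\gamma,\psi}$ are nonexpansive. The former is $(1+\gamma\mu)^{-1}$-Lipschitz if $\psi$ is $\mu$-strongly convex. A convex $L$-smooth function satisfies

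$$\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L\langle\nabla f_i(x)-\nabla f_i(y),x-y\rangle. \tag{2}$$

## 2 Problem description and algorithm design

**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex, $\phi$ is proper, closed and convex, and $F$ has a minimizer $x_*$ with $\|x_0-x_*\|\le R$. We put $F_*=F(x_*)$.

An algorithm knows $\phi$, $x_0$ and the numerical parameters. It makes $T$ epochs of $n$ calls. A call with index $i$ at any point $x\in\mathbb R^d$ returns $\nabla f_i(x)+e$. Under *free sampling*, the algorithm chooses $i$. Under RR, the indices follow a uniform permutation drawn at the start of each epoch.

The adversary who chooses $e$ knows the instance, the algorithm, the current query and all random draws made so far. It does not know future draws.

**Assumption 2.** Let $e_t$ be the sum of the $n$ errors in epoch $t$. In every run, each individual error has norm at most $\delta>0$, and $\sum_{t=1}^T\|e_t\|\le B$.

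The *minimax error* is the infimum of the numbers $\epsilon$ for which some algorithm returns $\hat x$ with $\mathbb P(F(\hat x)-F_*\le\epsilon)\ge3/4$ for every dimension, instance and adversary.

**Remark 1.** Theorem 2 of [1] has no bound on individual errors, and it fails without one. Take $d=1$, $n=3$, $\phi(x)=|x|/10$ and $x_0=-1$. Let every $f_i$ have derivative $\max\{-1,\min\{x,1\}\}$. With step size $\gamma$, use the errors $-M_t,0,M_t$, where $\gamma M_t=|x_t|+1$. The three gradients are $-1,1,1$, so IPG-RR gives $x_{t+1}=x_t-0.7\gamma$. It diverges although $e_t=0$. The cause is that the formula for the inner iterates in the proof of [1, Lemma 4] omits the partial sums of the errors.

### 2.1 SR-IPG algorithm

The sign-randomized inexact proximal gradient (SR-IPG) algorithm treats the case $B=0$. It divides an epoch into $J$ phases, with lengths
$$m_j=\lfloor n/2^j\rfloor\quad(2\le j\le J),\qquad m_1=n-\sum_{j=2}^Jm_j.$$
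We require $J=1$ or $2^J\le n$. Then $m_{j+1}\le m_j/2$ and $m_j\ge n/2^{j+1}$.

---
**Algorithm 1** SR-IPG algorithm.

**(S.1) Require:** $J$, $\gamma>0$ and $x_0$. Set $x=z=x_0$. In epoch 1, query every component at $x_0$ and average the answers to obtain $\nabla f(x_0)$ exactly.

**(S.2) Iterations:** In each of the epochs $2,\dots,T$, for $j=1,\dots,J$:

1. If $j=1$, set $s=1$. Otherwise keep $s$ with probability $\frac12(1+m_j/m_{j-1})$, and reverse it with the remaining probability.
2. Repeat $m_j$ times, each time with an independent uniform index:
   - If $s=1$, query $x$. Let $g$ be the answer and let $\psi=\phi$.
   - If $s=-1$, query $x_0$. Let $g$ be $\nabla f(x_0)$ minus the answer and let $\psi=0$.
   - Set $x\leftarrow\operatorname{prox}_{\gamma/(m_j+1),\psi}\big((z+m_jx-\gamma g)/(m_j+1)\big)$.
3. Replace $z$ by the average of the $m_j$ new values of $x$.

**Output:** the average $\hat x$ of the values of $z$ produced by phases with $s=1$.

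---

**Theorem 1.** Suppose Assumptions 1 and 2 hold, each $f_i$ is $G$-Lipschitz, $\delta\le G$, $B=0$ and $T\ge2$.

(a) Under free sampling, the minimax error of randomized algorithms is

$$\asymp\frac{\delta R}{\sqrt{T\log(1+n\delta^2/G^2)}}, \tag{3}$$

and Algorithm 1 attains it. The minimax error has the same order on the subclass $f_1=\dots=f_n$.

(b) On that subclass, the minimax error of deterministic algorithms is

$$\asymp\frac{GR}{\sqrt{nT}}+\frac{\delta R}{\sqrt T}. \tag{4}$$

**Remark 2.** For $\delta\le G/\sqrt n$, both rates have the error-free order $GR/\sqrt{nT}$. For $\delta=G$, they are $GR/\sqrt{T\log(1+n)}$ and $GR/\sqrt T$. The separation holds for identical components, so it does not come from sampling indices.

**Remark 3.** Random probing is a known way to remove disturbances that are independent of the probe [16]. Here the adversary sees each sign before choosing its errors. The argument instead uses its obligation to cancel the errors made *before* the sign was drawn. The proximal step with two centers is borrowed from gradient sliding [17].

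### 2.2 AIPG-RR algorithm

The accelerated inexact proximal gradient algorithm with RR (AIPG-RR) treats smooth components and any $B\ge0$. Individual gradients locate an approximate proximal point of $F$. An epoch average then supplies a reliable subgradient there.

---
**Algorithm 2** AIPG-RR algorithm.

**(S.1) Require:** $\lambda>0$, $K$ and $z_0=x_0$. Let $\Pi$ be the projection onto $\{x:\|x-x_0\|\le R\}$. Define three routines.

- $\mathrm{Avg}(x)$: spend one epoch at $x$ and return the mean answer.
- $\mathrm{Step}(x,y,\mu)$: set $g=\mathrm{Avg}(x)$ and $w=\operatorname{prox}_{1/\mu,\phi}(y-g/\mu)$. Return $(w,\nu)$, where $\nu=\mu(y-w)-g\in\partial\phi(w)$.
- $\mathrm{Refine}(w,y)$: spend one epoch at $w$. Store the answer $g^i$ of each component and the mean $\bar g$. Set $u_{-1}=w$ and $y_0=y$. For $j=0,\dots,\ell-1$:
  1. Set $\mu_j=2^j\lambda$, $\gamma=2^{20}/(n\mu_j)$, $\psi=\phi+\frac{\mu_j}2\|\cdot-y_j\|^2$ and $u=u_{j-1}$.
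  2. For each of the first $\lceil n/2\rceil$ indices $i$ of a new epoch, obtain the answer $g$ at $u$ and set $u\leftarrow\operatorname{prox}_{\gamma,\psi}(u-\gamma(g-g^i+\bar g))$. Ignore the other calls.
  3. Set $u_j=u$ and $y_{j+1}=(y_j+u_j)/2$.

  Return $\mathrm{Step}(u_{\ell-1},y_{\ell-1},\mu_{\ell-1})$.

**(S.2) Iterations:** For $k=1,\dots,K$:

1. Set $y=((k-1)x_{k-1}+2z_{k-1})/(k+1)$ and $(w,\nu)=\mathrm{Step}(y,y,L+\lambda)$.
2. Repeat $(w,\nu)\leftarrow\mathrm{Refine}(w,y)$ a total of $\ell$ times.
3. Set $x_k=w$ and $z_k=\Pi\big(z_{k-1}-\frac k{4\lambda}(\mathrm{Avg}(w)+\nu)\big)$.

**Output:** $x_K$.

---

**Theorem 2.** Suppose Assumptions 1 and 2 hold, each $f_i$ is $L$-smooth, and $T\ge5\ell^2$. Put $\bar\delta=\min\{\delta,B/(nT)\}$. With suitable parameters, Algorithm 2 uses at most $T$ epochs and satisfies

$$\mathbb E[F(x_K)-F_*]\lesssim\frac{\ell^6LR^2}{nT^2}+\frac{\ell^2\delta R}{\sqrt T}+\ell^2\bar\delta R. \tag{5}$$

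Under RR, and also under free sampling, the randomized minimax error lies between constant multiples of $\ell^{-2}\mathcal M$ and $\ell^6\mathcal M$, where

$$\mathcal M=\frac{LR^2}{nT^2}+\min\Big\{\frac{LR^2}{T^2},\frac{\delta R}{\sqrt T}\Big\}+\bar\delta R. \tag{6}$$

**Remark 4.** For $B=0$, and up to powers of $\log n$, there are three regimes. Errors with $\delta\le LR/(nT^{3/2})$ cost nothing. Errors with $\delta\ge LR/T^{3/2}$ make it optimal to use only epoch averages. In between, the rate is $\delta R/\sqrt T$, and no algorithm attains the rate $\delta R/\sqrt{nT}$ associated with independent noise.

**Remark 5.** Algorithm 2 combines an accelerated proximal outer loop [18, 19], control variates [20] and recursive regularization [21]. It stores $n$ vectors. Unlike IPG-RR, both algorithms here may evaluate a proximal operator at every inner step. The constants have not been optimized.

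## 3 Theoretical analysis of SR-IPG algorithm

Number the phases of epochs $2,\dots,T$ consecutively by $k=1,\dots,K$, where $K=(T-1)J$. Let $s_k$, $m_k$ and $\bar e_k$ be the sign, length and mean error of phase $k$. Let $z_k$ be the value of $z$ at its start. All iterates are bounded, because there are finitely many steps with bounded inputs.

The first lemma splits the signed errors into a telescoping part and a martingale difference.

**Lemma 1.** If $B=0$, then
$$\Big|\sum_{k=1}^K\mathbb E\langle s_k\bar e_k,z_k-x_*\rangle\Big|\le\delta\sum_{k=1}^K\mathbb E\|z_{k+1}-z_k\|.$$

*Proof.* Let $r_k$ be the sum of the errors from the start of the current epoch to the end of phase $k$. Put $b_k=s_kr_k/m_k$ and $b_0=0$. At most $m_k$ calls remain in the epoch after phase $k$, and their errors sum to $-r_k$. Hence $\|b_k\|\le\delta$, and $b_k=0$ at the end of each epoch.

If phase $k$ begins an epoch, then $s_k\bar e_k=b_k-b_{k-1}$. Otherwise,
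$$s_k\bar e_k=b_k-\frac{s_k}{m_k}r_{k-1}.$$
The vectors $r_{k-1}$ and $z_k$ are determined before $s_k$ is drawn. Given that history, the mean of $s_k/m_k$ is $s_{k-1}/m_{k-1}$. In both cases, therefore,
$$\mathbb E\langle s_k\bar e_k,z_k-x_*\rangle=\mathbb E\langle b_k-b_{k-1},z_k-x_*\rangle.$$
Since $b_0=b_K=0$, the sum over $k$ equals $\sum_k\mathbb E\langle b_k,z_k-z_{k+1}\rangle$. ∎

**Lemma 2.** Let $W^2=2^{J+5}G^2/n+2J\delta^2$. Under the hypotheses of Theorem 1,
$$\mathbb E\sum_{k:s_k=1}\big(F(z_{k+1})-F_*\big)\le\frac{R^2}\gamma+\gamma(T-1)W^2.$$

*Proof.* Fix a phase and omit its subscript. Denote its iterates by $x^0,\dots,x^m$. Let $\chi=1$ if $s=1$ and $\chi=0$ otherwise; terms multiplied by $\chi=0$ are omitted. The vector used in step $i$ is
$$g_i=\chi\nabla f(x^{i-1})+s\xi_i+se^i.$$
Here $e^i$ is the adversarial error. The sampling error $\xi_i$ has norm at most $2G$ and has mean zero given the history before its index is drawn.

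The optimality condition of the proximal step gives

$$\begin{aligned}\langle g_i,x^i-x_*\rangle+\chi(\phi(x^i)-\phi(x_*))\le{}&\frac{\|z-x_*\|^2-\|x^i-x_*\|^2-\|x^i-z\|^2}{2\gamma}\\&+m\frac{\|x^{i-1}-x_*\|^2-\|x^i-x_*\|^2-\|x^i-x^{i-1}\|^2}{2\gamma}.\end{aligned} \tag{7}$$

Convexity and the Lipschitz bound give
$$f(x^i)-f(x_*)\le\langle\nabla f(x^{i-1}),x^i-x_*\rangle+2G\|x^i-x^{i-1}\|.$$
Thus $\chi(F(x^i)-F_*)$ is at most the right side of (7) plus
$$4G\|x^i-x^{i-1}\|+\delta\|x^i-z\|-s\langle\xi_i,x^{i-1}-x_*\rangle-s\langle e^i,z-x_*\rangle.$$
For the first two terms, use $4Ga\le ma^2/(2\gamma)+8\gamma G^2/m$ and $\delta a\le a^2/(4\gamma)+\gamma\delta^2$.

Let $V_k=(\|z_k-x_*\|^2+\|x^0-x_*\|^2)/(2\gamma)$, evaluated at the start of phase $k$, and define $V_{K+1}$ from the final values. Average over $i$, apply Jensen's inequality and take expectations:
$$\mathbb E[\chi_k(F(z_{k+1})-F_*)]\le\mathbb E\Big[V_k-V_{k+1}-\frac{\|z_{k+1}-z_k\|^2}{4\gamma}-\langle s_k\bar e_k,z_k-x_*\rangle\Big]+\gamma\Big(\frac{8G^2}{m_k}+\delta^2\Big).$$
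Sum over $k$. By Lemma 1, the negative squares and the inner products together contribute at most $K\gamma\delta^2$. Finally, $V_1\le R^2/\gamma$, and the sum of $1/m_j$ over an epoch is at most $2^{J+2}/n$. ∎

*Proof of Theorem 1 (upper bounds).* Take $\gamma=R/(W\sqrt{T-1})$. By Markov's inequality, the sum in Lemma 2 is at most $16RW\sqrt{T-1}$ with probability at least $7/8$.

Let $P$ be the number of positive phases. Each sign is positive with conditional probability at least $1/4$, so Chernoff's bound gives $\mathbb P(P<K/8)\le e^{-K/32}$. This is at most $1/8$ for $K\ge67$. Also $P\ge1$. Hence $P\ge K/67$ with probability at least $7/8$ for every $K$. By convexity, with probability at least $3/4$,

$$F(\hat x)-F_*\lesssim\frac{RW}{J\sqrt T}. \tag{8}$$

Put $Q=n\delta^2/G^2\le n$. If $Q\ge2$, choose $J=\lfloor\log_2Q\rfloor$. Then $W^2\le34J\delta^2$ and $J\asymp\log(1+Q)$. If $Q<2$, choose $J=1$. Then $W^2\le68G^2/n$ and $\log(1+Q)\asymp Q$. In both cases (8) gives (3).

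For identical components, take $J=1$ and always use index 1. The algorithm is then deterministic, and (8) gives (4). ∎

## 4 Theoretical analysis of AIPG-RR algorithm

Throughout this section, $\lambda\ge\lambda_0\triangleq2^{30}L\ell^2/n$. For a random variable $X$, write $|X|_2=(\mathbb EX^2)^{1/2}$.

Suppose $v\in\partial F(x)$ and $v'\in\partial F(x')$, and put $\Theta=\|v-v'+\lambda(x-x')\|$. Monotonicity, (2) and $\Theta^2\ge4\lambda\langle v-v',x-x'\rangle$ imply

$$\lambda\|x-x'\|\le\Theta,\qquad\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x')\|^2\le\frac{L\Theta^2}{4\lambda}. \tag{9}$$

We first analyze one inner epoch of Refine. Let $p_j=\operatorname{prox}_{1/\mu_j,F}(y_j)$, and put
$$D_j=\mu_j\|u_j-p_j\|,\qquad\sigma_j^2=\frac1n\sum_i\|\nabla f_i(p_j)-\nabla f_i(w)\|^2.$$

**Lemma 3.** Conditionally on the history before the permutation of this epoch is drawn,
$$|D_j|_2\le\frac{\mu_j}{32}\|u_{j-1}-p_j\|+\frac{2^{11}\sigma_j}{\sqrt n}+3\delta.$$

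*Proof.* Omit the subscript $j$ on $\mu,p,\sigma$. Put $q=(1+\gamma\mu)^{-1}$ and $m=\lceil n/2\rceil$. Note that $\gamma\le1/L$.

Let $\hat u^k$ be the iterates obtained from the same starting point and permutation with all gradients exact, including the stored ones. Each exact update is $q$-Lipschitz, and the errors change its direction by at most $3\delta$. The actual and exact iterates therefore differ by at most $3\gamma\delta q/(1-q)=3\delta/\mu$.

The vectors $\xi_i=\nabla f_i(p)-\nabla f_i(w)-\nabla f(p)+\nabla f(w)$ have mean zero and mean square at most $\sigma^2$. Put $a=\hat u^{k-1}-p$, and let $\pi_k$ be the $k$th index. From $p=\operatorname{prox}_{\gamma,\psi}(p-\gamma\nabla f(p))$ and (2),
$$\begin{aligned}\|\hat u^k-p\|^2&\le q^2\big\|a-\gamma(\nabla f_{\pi_k}(\hat u^{k-1})-\nabla f_{\pi_k}(p))-\gamma\xi_{\pi_k}\big\|^2\\&\le q^2\big(\|a\|^2-2\gamma\langle\xi_{\pi_k},a\rangle+2\gamma^2\|\xi_{\pi_k}\|^2\big).\end{aligned}$$
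Given $\pi_1,\dots,\pi_{k-1}$, the mean of $\xi_{\pi_k}$ is the average $\bar\xi$ of the unused vectors. They form a uniform sample without replacement of size at least $n/2$. The mean of such a sample has variance at most $\sigma^2$ divided by its size [9, Lemma 1]. Thus $\mathbb E\|\bar\xi\|^2\le2\sigma^2/n$.

Using $-2\langle\bar\xi,a\rangle\le\mu\|a\|^2+\|\bar\xi\|^2/\mu$, we obtain
$$\mathbb E\|\hat u^k-p\|^2\le q\,\mathbb E\|\hat u^{k-1}-p\|^2+q^2\Big(2\gamma^2+\frac{2\gamma}{\mu n}\Big)\sigma^2.$$
It follows that
$$\mu^2\mathbb E\|\hat u^m-p\|^2\le q^m\mu^2\|u_{j-1}-p\|^2+2^{22}\sigma^2/n.$$
Since $q^m\le(1+2^{20}/n)^{-n/2}\le2^{-10}$, the lemma follows. ∎

For $\nu\in\partial\phi(w)$, define the residual
$$\rho=\|\nabla f(w)+\nu+\lambda(w-y)\|.$$
In the next two lemmas, expectations are conditional on the start of the outer iteration.

**Lemma 4.** If $\rho$ and $\rho^+$ are the residuals before and after Refine, then
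$$|\rho^+|_2\le\tfrac12|\rho|_2+20\ell\delta.$$

*Proof.* Put $h_j=\mu_j(y_j-p_j)\in\partial F(p_j)$. Since $\mu_{j+1}=2\mu_j$,
$$p_j=\operatorname{prox}_{1/\mu_{j+1},F}\big((y_j+p_j)/2\big).$$
This center is at distance $D_j/\mu_{j+1}$ from $y_{j+1}$. Nonexpansiveness gives
$$\|p_{j+1}-p_j\|\le D_j/\mu_{j+1},\qquad\|h_{j+1}-h_j\|\le D_j,\qquad\mu_{j+1}\|u_j-p_{j+1}\|\le3D_j.$$
As $h_0+\lambda(p_0-y)=0$, we have

$$\|h_j+\lambda(p_j-y)\|\le\frac32\sum_{i<j}D_i. \tag{10}$$

By (9), $\lambda\|w-p_0\|\le\rho$ and $\sigma_j\le\sqrt{L/(4\lambda)}\,(\rho+\frac32\sum_{i<j}D_i)$.

Let $\Sigma=\sum_{j<\ell}|D_j|_2$, which is finite because the errors are bounded. Lemma 3, Minkowski's inequality and $\lambda\ge\lambda_0$ yield
$$\Sigma\le\frac{|\rho|_2+3\Sigma}{32}+\frac{|\rho|_2+\frac32\Sigma}{32}+3\ell\delta.$$
Hence $\Sigma\le|\rho|_2/8+4\ell\delta$.

Now let $j=\ell-1$, so that $\mu_j\ge n\lambda\ge L$. The vector $g$ in the final Step satisfies $\|g-\nabla f(p_j)\|\le D_j+\delta$. Since $p_j=\operatorname{prox}_{1/\mu_j,\phi}(y_j-\nabla f(p_j)/\mu_j)$, the output $(w^+,\nu^+)$ satisfies
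$$\mu_j\|w^+-p_j\|\le D_j+\delta,\qquad\|\nabla f(w^+)+\nu^+-h_j\|\le3(D_j+\delta).$$
Together with (10), this gives $|\rho^+|_2\le4\Sigma+4\delta$. ∎

**Lemma 5.** At the end of outer iteration $k$,
$$\mathbb E\big[\rho^2-\lambda^2\|x_k-y\|^2\big]\le(84\ell\delta)^2.$$

*Proof.* Let $p=\operatorname{prox}_{1/\lambda,F}(y)$, $h=\lambda(y-p)$ and $\mu=L+\lambda$. Then $p=\operatorname{prox}_{1/\mu,\phi}(p+(h-\nabla f(p))/\mu)$. The initial Step therefore returns $w$ with $\|w-p\|\le2\|y-p\|+\delta/\mu$. Its residual is at most
$$2L\|w-y\|+\delta\le6L\|y-p\|+3\delta\le n\|h\|/4+3\delta.$$
Since $2^\ell\ge2n$, applying Lemma 4 a total of $\ell$ times gives $|\rho|_2\le\|h\|/4+42\ell\delta$.

By (9), $\|h\|\le\lambda\|x_k-y\|+\rho$. Consequently
$$\rho^2-\lambda^2\|x_k-y\|^2\le2\rho^2-\|h\|^2/2.$$
Taking expectations proves the claim. ∎

*Proof of Theorem 2 (upper bounds).* Put $a_k=k/(4\lambda)$ and $A_k=k(k+1)/(8\lambda)$, so that $a_k^2\le A_k/(2\lambda)$. Let $v_k=\nabla f(x_k)+\nu\in\partial F(x_k)$. The update of $z_k$ uses $v_k+\bar e_k$, where $\bar e_k$ now denotes the mean error of the last epoch of iteration $k$.

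Define $\Phi_k=A_k(F(x_k)-F_*)+\frac12\|z_k-x_*\|^2$, with $\Phi_0=\frac12\|x_0-x_*\|^2$. By the subgradient inequality, the first term increases by at most
$$\langle v_k,A_k(x_k-y)+a_k(z_{k-1}-x_*)\rangle.$$
By nonexpansiveness of $\Pi$, the second increases by at most
$$-a_k\langle v_k+\bar e_k,z_{k-1}-x_*\rangle+a_k^2(\|v_k\|^2+\delta^2).$$
Adding these bounds and using $\|z_{k-1}-x_*\|\le2R$ gives
$$\Phi_k-\Phi_{k-1}\le\frac{A_k}{2\lambda}\big(\rho^2-\lambda^2\|x_k-y\|^2+\delta^2\big)+2Ra_k\|\bar e_k\|.$$
Lemma 5 and Assumption 2 now imply
$$\mathbb E[F(x_K)-F_*]\le\frac{4\lambda R^2}{K^2}+\frac{K(85\ell\delta)^2}{2\lambda}+4R\min\Big\{\delta,\frac B{nK}\Big\}.$$
An outer iteration takes $\ell(\ell+2)+2\le5\ell^2$ epochs. Choosing $K=\lfloor T/(5\ell^2)\rfloor$ and $\lambda=\lambda_0+\ell\delta K^{3/2}/R$ proves (5).

Alternatively, run the accelerated proximal gradient method on epoch averages, with step size $1/M$ and $M\ge L$. By [2, Proposition 2], its error is at most
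$$\frac{2M}{(T+1)^2}\Big(R+\frac2M\sum_{t=1}^T\frac{t\|e_t\|}n\Big)^2.$$
For $M=L+T^2\bar\delta/R$, this is at most $18(LR^2/T^2+\bar\delta R)$. Choosing the better of the two methods and applying Markov's inequality bounds the minimax error by a constant multiple of $\ell^6\mathcal M$. ∎

## 5 Lower bounds

We use a smoothed version of Nemirovski's maximum of linear functions [14], random rotations as in [15], and a radial term that makes distant queries uninformative, as in [22]. The additional difficulty here is to cancel the errors exactly in every epoch.

### 5.1 Hard functions

Fix $\kappa_1,\dots,\kappa_S>0$, let $\kappa_0=\max_{s\ge1}\kappa_s$, and fix $0<\epsilon\le\kappa_0R$. Put
$$\Lambda=\frac4\epsilon\sum_{s=1}^S\kappa_s^2,\qquad\eta_s=\frac{\kappa_s^2}\Lambda,\qquad\underline\eta=\min_s\eta_s.$$
Let $c_1,\dots,c_S$ satisfy $\|c_s\|\le\kappa_s$ and split into mutually orthogonal groups of at most two vectors. Define
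$$a_0(x)=2\kappa_0\big(\sqrt{\|x\|^2+R^2}-3R\big),\qquad a_s(x)=\langle c_s,x\rangle-2\sum_{1\le r<s}\eta_r,$$

$$f(x)=\max_p\sum_{s=0}^S\Big(p_sa_s(x)-\frac{\eta_s}2p_s^2\Big), \tag{11}$$

where $p$ ranges over probability vectors. Denote the unique maximizer by $p(x)$, so that $\nabla f(x)=\sum_sp_s(x)\nabla a_s(x)$. Take $f_i=f$ and $x_0=0$, and let $\phi$ be the indicator of the ball $\|x\|\le R$.

**Lemma 6.** The function (11) has the following properties.

(i) It is convex, $2\kappa_0$-Lipschitz and $8\Lambda$-smooth.

(ii) If $\|x\|\ge7R$, then $p_0(x)=1$. If $r\ge1$ and $|\langle c_s,x\rangle|\le\underline\eta/2$ for all $s\ge r$, then $p_s(x)=0$ for all $s>r$.

(iii) Suppose some $u$ with $\|u\|\le R$ satisfies $\langle c_s,u\rangle\le-\epsilon$ for all $s$. Then $F(x)-F_*\ge\epsilon/2$ whenever $\|x\|>R$ or $|\langle c_S,x\rangle|\le\underline\eta/2$.

*Proof.* Convexity and the Lipschitz bound are immediate. Put $\|\theta\|_\eta^2=\sum_s\eta_s\theta_s^2$. The orthogonality assumption and Cauchy–Schwarz give

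$$\Big\|\sum_s\theta_s\nabla a_s(x)\Big\|\le\sqrt{6\Lambda}\,\|\theta\|_\eta. \tag{12}$$

If $p,p'$ are the maximizers for two vectors of values $a,a'$, their optimality conditions give

$$\|p-p'\|_\eta^2\le\langle p-p',a-a'\rangle. \tag{13}$$

Together these imply $\|p(x)-p(x')\|_\eta\le\sqrt{6\Lambda}\|x-x'\|$. Thus $\nabla f$ has Lipschitz constant at most $6\Lambda+2\kappa_0/R\le8\Lambda$.

The maximizer has the form $p_s=(a_s-\tau)_+/\eta_s\le1$ for a scalar $\tau$. Hence $a_s\le a_r-\eta_r$ implies $p_s=0$. Both claims in (ii) follow, using $\eta_0\le\kappa_0R/4$ for the first.

For (iii), $F_*\le\max_sa_s(u)\le-\epsilon$. If $|\langle c_S,x\rangle|\le\underline\eta/2$, then $f(x)\ge a_S(x)-\eta_S/2\ge-2\sum_{s\ge1}\eta_s=-\epsilon/2$. ∎

### 5.2 Randomized algorithms

Number the calls of each epoch backward, $k=n,\dots,1$, and fix an integer $0\le h\le\lceil\log_2n\rceil$. Each call with $k\le2^h$ forms an *open stage*. For $h<j\le\lceil\log_2n\rceil$, the calls with $2^{j-1}<k\le2^j$ form one *hidden stage*. Number all stages chronologically by $1,\dots,S-1$, and regard the output as stage $S$.

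**Lemma 7.** Suppose $\kappa_s\le\delta/6$ at hidden stages, and put $\epsilon=R(\sum_{s=1}^S\kappa_s^{-2})^{-1/2}$. Let $c_s=\kappa_sv_s$ for a uniformly random orthonormal family $(v_s)$. For every $\zeta>0$ and all sufficiently large $d$, there is an adversary with $B=0$ against which every algorithm has $F(\hat x)-F_*\ge\epsilon/2$ with probability at least $1-\zeta$.

*Proof.* Let $f^{(s)}$ be (11) with $c_r$ replaced by zero for $r>s$. We first define an ideal run. At a query $x$ in a hidden stage $s$, the basic answer is $\nabla f^{(s-1)}(x)$, and the vector
$$\Delta=\nabla f^{(s)}(x)-\nabla f^{(s-1)}(x)$$
is withheld. In an open stage $s$, the basic answer is $\nabla f^{(s)}(x)$. A vector withheld at call $k$ is added to the answer at call $\lceil k/2\rceil$. That call belongs to a later stage of the same epoch, and each call receives at most two such repayments.

In the ideal run, the points chosen in stage $s$ depend only on the algorithm's random seed and $v_1,\dots,v_{s-1}$. Given these, each $v_r$ with $r\ge s$ is uniform on the unit sphere of a subspace of dimension at least $d-S$.

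Call a point $x$ of stage $s$ *good* if $\|x\|\ge7R$ or $|\langle v_r,x\rangle|\le\xi$ for all $r\ge s$. Choose $\xi>0$ so that $\kappa_0\xi\le\underline\eta/2$ and $\sqrt6\Lambda\xi\le\min_s\kappa_s$. By Markov's inequality, the probability that some point is not good is at most
$$\frac{49R^2S(nT+1)}{(d-S)\xi^2}.$$
This is at most $\zeta$ for large $d$.

At a good query in stage $s$, Lemma 6(ii) gives $\nabla f(x)=\nabla f^{(s)}(x)$. If $\|x\|\ge7R$, then $\Delta=0$. Otherwise, (13) shows that the maximizers for $f^{(s)}$ and $f^{(s-1)}$ differ by at most $\sqrt\Lambda\,\xi$ in $\|\cdot\|_\eta$. By (12),
$$\|\Delta\|\le\kappa_s+\sqrt6\Lambda\xi\le\delta/3$$
at every good query in a hidden stage.

The actual adversary follows the ideal rule until the first query that is not good. From then on, it returns true gradients plus the outstanding repayments and withholds nothing more. In every run, its errors have norm at most $\delta$ and sum to zero in each epoch. The actual and ideal runs coincide when all ideal points are good. Lemma 6(iii), with $u=-\epsilon\sum_sv_s/\kappa_s$, completes the proof. ∎

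For each algorithm, averaging over $(v_s)$ produces a fixed hard instance.

*Proof of Theorem 1(a) (lower bound).* Take $\kappa_s=\delta/6$ at hidden stages and $\kappa_s=G/2$ at all other stages. Then $f$ is $G$-Lipschitz. Put $Q=n\delta^2/G^2$.

If $Q\ge1$, choose $h=\lfloor\log_2(G^2/\delta^2)\rfloor$. Each epoch then has at most $2+\log_2Q$ hidden stages and at most $G^2/\delta^2$ open stages. If $Q<1$, make every stage open. In both cases,
$$\sum_{s=1}^S\kappa_s^{-2}\lesssim\frac{T\log(1+Q)}{\delta^2}.$$
Lemma 7 gives (3), with identical components. ∎

*Proof of Theorem 2 (lower bound).* It suffices to treat the three terms of (6) separately under free sampling, which can simulate RR.

For the second term, take $h=0$, so that $S=T\ell+1$. Set every $\kappa_s$ equal to $\min\{\delta/6,LR/(32S^{3/2})\}$. Then $8\Lambda\le L$, and Lemma 7 gives an error
$$\gtrsim\min\Big\{\frac{\delta R}{\sqrt{T\ell}},\frac{LR^2}{T^2\ell^2}\Big\}.$$

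For the first term, we use a direct sum as in [23]. Let each $f_i$ act on its own block of coordinates, constrained to a ball of radius $R/\sqrt n$. On each block, place an independent $L$-smooth instance of Lemma 7 with $2T$ open stages, no hidden stages, $S=2T+1$ and $\kappa_s=LR/(32\sqrt nS^{3/2})$. All answers are exact. For any one block, the other blocks can be included in the algorithm's seed. Taking $\zeta=1/(2n)$, with probability at least $1/2$ every block queried at most $2T$ times has error $\gtrsim LR^2/(nT^2)$. At least half of the blocks are queried at most $2T$ times, and $F(\hat x)-F_*$ is the mean of the block errors.

For the third term, let $f_i(x)=\pm\bar\delta x$ on $[-R,R]$, with a common sign, and always answer zero. This respects Assumption 2. For one of the signs, the error is at least $\bar\delta R$ with probability at least $1/2$. ∎

### 5.3 Deterministic algorithms

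Against a deterministic algorithm, part of the cancellation can be built into the function after an epoch has been observed. Two new directions per epoch then suffice.

*Proof of Theorem 1(b) (lower bound).* Lemma 7 with all stages open gives the term $GR/\sqrt{nT}$. For the other term, take $S=2T+1$, $\omega=\delta/6$, $\kappa_s=3\omega$ and $\epsilon=\omega R/\sqrt S$. Use (11) with
$$c_{2t-1}=\omega(2v_{2t-1}-\beta_tv_{2t}),\qquad c_{2t}=\omega v_{2t},\qquad c_S=\omega v_S.$$
The numbers $\beta_t\in[0,1]$ and orthonormal vectors $v_s$ are chosen during the run, in dimension $d>nT+S$. Each $v_s$ is chosen orthogonal to all points submitted up to that time. Thus $p(x)$ can be computed at each query by setting inner products with unchosen vectors to zero. During epoch $t$, it does not depend on $\beta_t$.

Number the queries of epoch $t$ forward as $x^1,\dots,x^n$. Put $\alpha_i=p_{2t-1}(x^i)$ and $\theta_i=p_{2t}(x^i)$. Let $\tau$ be the first $i$ for which
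$$\alpha_1+\dots+\alpha_i\ge n-i.$$
Choose $v_{2t-1}$ just after query $\tau$, and choose $v_{2t}$ after query $n$. By Lemma 6(ii), $\theta_i=0$ for $i\le\tau$. Therefore
$$\sum_i\theta_i\le n-\tau\le\sum_i\alpha_i.$$
At the end of the epoch, we can thus choose $\beta_t\in[0,1]$ with $\beta_t\sum_i\alpha_i=\sum_i\theta_i$.

By minimality of $\tau$, the number $b=(n-\tau+1)^{-1}\sum_{i\le\tau}\alpha_i$ lies in $[0,2]$. Set $\hat\alpha_i=0$ for $i<\tau$, $\hat\alpha_\tau=b$, and $\hat\alpha_i=b+\alpha_i$ for $i>\tau$. Answer query $i$ with
$$\sum_{s=0}^{2t-2}p_s(x^i)\nabla a_s(x^i)+2\omega\hat\alpha_iv_{2t-1}.$$
This uses only quantities already chosen. Relative to the final function, its error is
$$2\omega(\hat\alpha_i-\alpha_i)v_{2t-1}+\omega(\beta_t\alpha_i-\theta_i)v_{2t}.$$
These errors sum to zero over the epoch, and each has norm at most $\sqrt{17}\,\omega\le\delta$.

Finally, choose $v_S$ after seeing the output. The resulting fixed function and error sequence reproduce the run, because the algorithm is deterministic. The function is $\delta$-Lipschitz, hence $G$-Lipschitz. Lemma 6(iii), with $u=-RS^{-1/2}\sum_sv_s$, gives
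$$F(\hat x)-F_*\ge\frac{\delta R}{12\sqrt{2T+1}}.\qquad∎$$

## 6 Conclusion

For Lipschitz convex problems with $\delta\le G$ and exact cancellation in each epoch, we have determined the randomized minimax error under free sampling. For identical components, it improves on the deterministic minimax error by a factor of up to order $\sqrt{\log n}$. For smooth components under RR and $T\ge5\ell^2$, we have determined the joint effect of individual errors and epoch sums up to powers of $\log n$.

Several questions remain open: the exact logarithmic factors in Theorem 2, the sharp Lipschitz rate for $\delta>G$ or $B>0$, and whether RR attains (3) for distinct components. Inexact proximal operators and limits on the number of proximal evaluations are not covered by these results.
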